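# The Mean and the Covariance Matrix Minimize a Common Loss Only on Flat Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a vector space, the mean and the covariance matrix of a data set are found together by minimizing one average loss: the squared Mahalanobis distance plus a log-determinant. We ask whether any loss does the same for the Fréchet mean and the tangent covariance on a Riemannian manifold.

For data in a small ball, we show that this pair is the unique minimizer of an average loss if and only if the ball is flat. The loss needs no regularity. We then allow finitely many auxiliary parameters, assuming a smooth loss and the usual non-degeneracy conditions of M-estimation. A compact or homogeneous manifold on which the pair can be read from such a fit at every point must still be flat. An incomplete curved cone shows that some global hypothesis is needed. On locally symmetric spaces, we determine which linear functions of the covariance can be fitted with the mean: for spheres and 3D rotations, only multiples of the variance.

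## 1. INTRODUCTION

Suppose that two procedures each predict a mean $x$ and a covariance $\Sigma$ for a random vector. To compare them on new measurements $y$, one averages the loss

$$S(x,\Sigma;y)=(y-x)^T\Sigma^{-1}(y-x)+\log\det\Sigma . \tag{1}$$

Whatever the distribution, the true pair has the smallest expected loss [5]. This is also why a Gaussian model fitted by maximum likelihood reproduces the mean and the covariance of the data.

Pennec [16] carried the covariance, the Normal law and the Mahalanobis distance over to random primitives, that is, random points of a Riemannian manifold. He observed that the expected squared Mahalanobis distance is still the dimension, which gives a check on a claimed covariance. Our question is whether two claims can also be *ranked*: does some loss take the place of (1)?

The mean alone minimizes a loss by definition, and Navas [14] studies the losses attached to more general barycentres. The variance is the minimal value of the average squared distance, so a theorem of Frongillo and Kash [7] gives a loss for the mean and the variance together. The same paper develops *elicitation complexity*, the number of parameters that must be fitted before a statistic can be read off. For real central moments, Jia [9] shows that it can exceed the number of estimating equations by an unbounded amount. We know of no earlier result of this kind for the Riemannian covariance. Our starting points are classical: the concavity of the minimal loss (Savage [17]) and the first order conditions known as Osband's principle [15, 6].

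The rest of this section fixes the tools. Section 2 proves that a replacement for (1) exists on a small ball only if the curvature vanishes there. Section 3 allows auxiliary parameters in a regular fit, and shows that they force the Jacobi fields to have algebraic scalar products. Section 4 deduces flatness for compact and homogeneous manifolds, and describes what can still be fitted on symmetric spaces. Each theorem is stated at the end of the argument that proves it.

### 1.1. Mean value and covariance in a small ball

Let $\mathcal M$ be a connected smooth Riemannian manifold of dimension $n\ge2$, without boundary. We write $\overrightarrow{xy}=\exp_x^{-1}(y)$, and $A$ for the Hessian of $\frac12\mathrm{dist}(\cdot,y)^2$ at $x$. Thus $\nabla_e\overrightarrow{xy}=-Ae$. A *law* will always be a probability measure with finite support, in other words a weighted data set.

We call an open geodesic ball $\mathcal U$ *small* if it is strongly convex, $\overrightarrow{xy}$ is smooth and $A$ is positive definite on $\mathcal U\times\mathcal U$, and each law $P$ on $\mathcal U$ has a unique Fréchet mean $\bar x$, which is the only solution in $\mathcal U$ of $\mathbf E_P[\overrightarrow{xy}]=0$. Every ball of sufficiently small radius about a given point is small [10]. We fix a smooth orthonormal frame on $\mathcal U$ and put

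$$T(P)=(\bar x,\Sigma),\qquad \Sigma=\mathbf E_P\big[\overrightarrow{\bar xy}\;\overrightarrow{\bar xy}^{\,T}\big].$$

Let $R_v=R(\cdot,v)v$ be the Jacobi operator. For fixed $x$ and $v=\overrightarrow{xy}$, we have the usual expansion

$$A(v)=I-\tfrac13R_v+A_3(v)+O(|v|^4). \tag{2}$$

The cubic term $A_3(v)$ is a symmetric matrix, and $A_3(v)v=0$ because $A(v)v=v$.

### 1.2. Jacobi fields

We refer to [4] for the geometry. Along a unit speed geodesic $\gamma$, we use a parallel orthonormal frame of the normal bundle, whose rank is $m=n-1$. Let $J(s,t)$ be the matrix solution in $s$ of the Jacobi equation with $J(t,t)=0$ and $\partial_sJ(t,t)=I$. In a small ball, the differential of $y\mapsto\overrightarrow{\gamma(t)y}$ at $\gamma(s)$ acts on normal vectors by

$$H(t,s)=(s-t)\,J(s,t)^{-1}. \tag{3}$$

Let $J_0,J_1$ be the solutions with $J_0(0)=J_1'(0)=I$ and $J_0'(0)=J_1(0)=0$. Since the Wronskians are constant,

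$$J(s,t)=J_1(s)J_0(t)^T-J_0(s)J_1(t)^T. \tag{4}$$

Near $0$, the *Jacobi curve* $\Phi=J_0^{-1}J_1$ is symmetric and satisfies

$$\Phi'=(J_0^TJ_0)^{-1},\qquad J(s,t)=J_0(s)\big(\Phi(s)-\Phi(t)\big)J_0(t)^T. \tag{5}$$

### 1.3. Nash functions

A function $f$ on an open interval is *Nash* if it is analytic and satisfies $Q(s,f(s))=0$ for a non-zero polynomial $Q$. Any $C^\infty$ solution of such an equation is Nash, and so is any locally Nash function. Sums, products, derivatives and quotients by nowhere vanishing Nash functions are Nash. A non-zero Nash function has finitely many zeros, so a Nash function on $\mathbb R$ is eventually monotone. These facts, and those we use on semi-algebraic sets, are in [1].

## 2. SCORING A MEAN VALUE AND A COVARIANCE

**Definition 1 (Consistent loss)** *A real function $S(x,\Sigma;y)$, defined for $x,y\in\mathcal U$ and positive definite $\Sigma$, is a consistent loss if $T(P)$ is the unique minimizer of $\mathbf E_P[S]$ for every law $P$ on $\mathcal U$ with non-singular covariance.*

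If $\mathcal U$ is flat, it is a Euclidean ball and (1) is consistent. For the converse, we assume that a consistent loss $S$ exists.

### 2.1. Differences of losses are quadratic

Let $\mathcal Q$ be the space of polynomials of degree at most two on $\mathbb R^n$, and fix $x_0\in\mathcal U$. The uniform law on a small symmetric grid of the exponential chart at $x_0$ has mean $x_0$ and some covariance $\Sigma_0$. Its support $F_0$ determines the elements of $\mathcal Q$.

For $\theta=(x,\Sigma)$, the condition $T(P)=\theta$ is the linear system

$$\textstyle\sum_yP(y)\,(1,v,vv^T)=(1,0,\Sigma),\qquad v=\overrightarrow{xy}.$$

On a neighbourhood $\mathcal V\times\mathcal W$ of $(x_0,\Sigma_0)$, with $\mathcal W$ convex, this system has full rank and a positive solution on $F_0$. Hence, for any finite $F\supset F_0$, each $\theta\in\mathcal V\times\mathcal W$ equals $T(P_\theta)$ for a law with support exactly $F$. Locally, $P_\theta$ can be chosen smooth in $\theta$.

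Call $\nu\in\mathbb R^F$ *null at $x$* if $\sum_y\nu(y)q(\overrightarrow{xy})=0$ for all $q\in\mathcal Q$. These vectors form a smooth bundle over $\mathcal V$. If $\nu_x$ is a smooth local section and $\varepsilon$ is small, then $P^\varepsilon_\theta=P_\theta+\varepsilon\nu_x$ is a law with $T(P^\varepsilon_\theta)=\theta$.

The minimal loss $\Lambda(P)=\inf_\theta\langle P,S(\theta;\cdot)\rangle$ is concave. It is finite near these laws, and therefore locally Lipschitz. Moreover,

$$\Lambda(P^\varepsilon_{\theta'})\le\langle P^\varepsilon_{\theta'},S(\theta;\cdot)\rangle,$$

with equality at $\theta'=\theta$. On a slice $x=\mathrm{const}$ or $\Sigma=\mathrm{const}$, the two sides thus have the same differential at $\theta$ whenever the left one is differentiable (this is the envelope argument of [12]). We subtract the case $\varepsilon=0$. The function $\langle\nu_x,S(\theta;\cdot)\rangle$ is then locally Lipschitz, and almost everywhere on each slice

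$$d\langle\nu_x,S(\theta;\cdot)\rangle=\langle d\nu_x,S(\theta;\cdot)\rangle. \tag{6}$$

The slices $x=\mathrm{const}$ show that $\langle\nu_x,S\rangle$ does not depend on $\Sigma$. As this holds for all null vectors,

$$S(x,\Sigma;y)-S(x,\Sigma_0;y)=q_{x,\Sigma}(\overrightarrow{xy}),\qquad q_{x,\Sigma}(v)=c+a^Tv+\tfrac12v^Tbv ,$$

with $b$ symmetric. This polynomial is determined on $F_0$, so it does not depend on $F$.

### 2.2. Moving the mean value

We now compare (6) on the slices $\Sigma$ and $\Sigma_0$. For almost every $x$, the polynomial $q=q_{x,\Sigma}$ satisfies $\langle d\nu_x,q(v)\rangle=0$.

Keep $q$ fixed and differentiate the identity $\langle\nu_x,q(v)\rangle=0$ in a direction $e$. In our frame, the derivative of $v$ is $-A(v)e$ plus a term linear in $v$. The latter contributes an element of $\mathcal Q$. So $e^TA(v)\nabla q(v)$ is orthogonal to all null vectors, and it agrees on $F$ with an element of $\mathcal Q$.

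Let $F$ exhaust a countable dense subset of $\mathcal U$, and let $\Sigma$ range over a countable dense set $\mathcal W'\subset\mathcal W$. For almost every $x$ and all $\Sigma\in\mathcal W'$, the map $A(v)(a+bv)$ is then a polynomial of degree at most two. By (2), its cubic term gives

$$R_v\,bv=3A_3(v)\,a\qquad\text{for all }v. \tag{7}$$

Fix such an $x$. We claim that the matrices $b(\Sigma)$, $\Sigma\in\mathcal W'$, span all symmetric matrices. The minimum

$$\lambda(\Sigma')=\min_{\Sigma\in\mathcal W}\big(c(\Sigma)+\tfrac12\mathrm{Tr}(b(\Sigma)\Sigma')\big)$$

is attained only at $\Sigma=\Sigma'$. So $\lambda$ is strictly concave on $\mathcal W$, with supergradient $b(\Sigma)/2$ at $\Sigma$. Supergradients are locally bounded. If those on $\mathcal W'$ were all orthogonal to some $\Delta\ne0$, passing to the limit would give such a supergradient at every point. Then $\lambda$ would be constant in the direction $\Delta$, which is impossible.

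Thus, for every symmetric $b$, there is a vector $a$ satisfying (7). In particular, the space $\mathcal L$ of cubic maps $v\mapsto R_vbv$ has dimension at most $n$.

### 2.3. The curvature vanishes

**Dimension two.** The odd function $\mathrm{Tr}\,A_3$ vanishes at some unit vector $v$. Since $A_3(v)$ is symmetric and kills $v$, it is zero. The vector $bv$ is arbitrary, so (7) gives $R_v=0$. Hence $R=0$ at $x$.

**Higher dimensions.** We first show that

$$R_\xi\neq0,\quad v\perp\xi,\quad v\ne0\quad\Longrightarrow\quad \mathrm{Im}\,R_v=\mathbb R\,R_v\xi. \tag{8}$$

For $b=\xi\eta^T+\eta\xi^T$, we have $R_vbv=\langle\eta,v\rangle R_v\xi+\langle\xi,v\rangle R_v\eta$. The polynomial $R_v\xi$ is not identically zero on $\xi^\perp$, because $\langle R_v\xi,\xi\rangle=\langle R_\xi v,v\rangle$. So if $R_vbv\equiv0$, then $\eta$ is a multiple of $\xi$, and substituting this gives $\eta=0$. These maps therefore form an $n$-dimensional space, which must be all of $\mathcal L$. Evaluating them at $v\perp\xi$ proves (8).

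Suppose that $R_u\ne0$ for a unit vector $u$. We apply (8) with $v=u$, taking for $\xi$ an eigenvector of $R_u$ with non-zero eigenvalue. It shows that $R_u$ has rank one. As $n\ge3$, there is a unit vector $\zeta\perp u$ with $R_u\zeta=0$, and (8) forces $R_\zeta=0$.

Thus $R(u,\zeta)u=R(u,\zeta)\zeta=0$, and $R_v\xi=0$ for all $v,\xi$ in the plane of $u$ and $\zeta$. But a generic orthonormal basis $(v,\xi)$ of this plane has $R_v\neq0$ and $R_\xi\ne0$. This contradicts (8).

So $R=0$ almost everywhere near $x_0$, and at $x_0$ by continuity. We have proved:

**Theorem 1 (Consistent losses and flatness)** *A small ball of a Riemannian manifold carries a consistent loss for the mean and the covariance if and only if it is flat.*

## 3. FITTING WITH AUXILIARY PARAMETERS

One may still hope to fit a richer model, such as a mixture, and to compute the mean and the covariance from its parameters. Some regularity is needed here, since one real number can encode a whole law. We use the standard conditions of M-estimation.

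**Definition 2 (Regular fit)** *Let $\Theta\subset\mathbb R^k$ be open, and let $S(\theta;y)$ be $C^\infty$ in $\theta\in\Theta$ for each $y\in\mathcal U$. A regular fit near a law $P_0$ is a continuous map $P\mapsto\hat\theta(P)$, defined on an open neighbourhood of $P_0$ among the laws on $\mathcal U$ for the total variation distance, such that:*

- *$\hat\theta(P)$ is a critical point of $\mathbf E_P[S]$;*
- *the matrices $\mathbf E_{P_0}[\nabla^2S]$ and $\mathbf E_{P_0}[\nabla S\,\nabla S^T]$ are positive definite at $\theta_0=\hat\theta(P_0)$.*

*A statistic is fitted near $P_0$ if it is a function of $\hat\theta(P)$ for some regular fit. It is fitted at $x$ if this holds for some law $P_0$ of mean $x$ in some small ball.*

The dimension $k$, the loss and the function of $\hat\theta$ are arbitrary, and they may depend on $P_0$.

We assume that the mean and a smooth function $\psi(\bar x,\Sigma)$, possibly vector-valued, are fitted together near a law $P_0$ of mean $x$.

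### 3.1. Adding one measurement

By the implicit function theorem, $\hat\theta$ is smooth near $P_0$ on the laws with the same support. Its derivative in the direction $\delta_y-P$ is $-V^{-1}\nabla S(\hat\theta;y)$, where $V=\mathbf E_P[\nabla^2S]$. At $P_0$, these vectors span $\mathbb R^k$.

After shrinking $\Theta$, we can therefore choose laws $P_\theta$, smooth in $\theta$, with $P_{\theta_0}=P_0$, $\hat\theta(P_\theta)=\theta$ and $V$ positive definite. The functions of $\hat\theta$ that give the mean and $\psi$ can be evaluated on $P_\theta$, so they are smooth. We denote them by $p(\theta)$ and $\tilde\psi(\theta)$.

Let $y\in\mathcal U$ be arbitrary and put $v=\overrightarrow{p(\theta)y}$. Along $(1-\varepsilon)P_\theta+\varepsilon\delta_y$, the derivative of the mean at $\varepsilon=0^+$ is $\bar A^{-1}v$, where $\bar A=\mathbf E_{P_\theta}[A]$. The derivative of the covariance is $vv^T$ plus an affine function of $v$. Computing the same derivatives through $\hat\theta$, we obtain

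$$-dp\,V^{-1}\nabla S=\bar A^{-1}v,\qquad -d\tilde\psi\,V^{-1}\nabla S=v^Tbv+(\text{affine in }v). \tag{9}$$

Here there is one symmetric matrix $b=\partial\psi/\partial\Sigma$ for each component of $\psi$. All coefficients are smooth in $\theta$ and independent of $y$.

Since $v$ fills an open set, $dp$ is onto. Let the vector fields $X_1,\dots,X_n$ be the columns of $-V^{-1}dp^T\bar A$. By (9), $X_iS=v_i$. Since $dp\,V^{-1}dp^T$ is invertible, they span a complement of $\ker dp$. In the same way, each component of $\psi$ gives a vector field $X_\psi$ with $X_\psi S=v^Tbv+(\text{affine in }v)$.

### 3.2. A differential equation along each geodesic

Let $\gamma$ be a unit speed geodesic with $\gamma(0)=x$. Extend $\gamma'$ to a vector field near $x$, and lift it through $p$ to a field $Z=\sum z_iX_i$, with flow $\phi_t$. For $\theta$ near $\theta_0$ in the fibre $p^{-1}(x)$, we have $p(\phi_t\theta)=\gamma(t)$. Writing $v(t,y)=\overrightarrow{\gamma(t)y}$, we get

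$$S(\phi_t\theta;y)=S(\theta;y)+\int_0^t\sum_iz_i(\phi_\tau\theta)\,v_i(\tau,y)\,d\tau .$$

The essential point is that $v(\tau,y)$ does not depend on $\theta$. Differentiate along a basis $(w_a)$ of $\ker dp$ at $\theta_0$. The numbers $(d\phi_tw_a)S$ then form a vector $f(y)+\int_0^tB(\tau)v(\tau,y)\,d\tau$, with $B$ smooth.

The vectors $d\phi_tw_a$ and $X_i$ are a basis at $\phi_t\theta_0$. Expanding each $X_\psi$ in this basis yields

$$v^Tb(t)v=c_0(t)+c(t)v+C(t)\Big(f(y)+\int_0^tB(\tau)v(\tau,y)\,d\tau\Big). \tag{10}$$

This holds for all $y\in\mathcal U$ and all $t$ in an interval $\mathcal I$ around $0$, with smooth coefficients. It keeps its form in a frame parallel along $\gamma$. We shrink $\mathcal I$ so that (5) is valid on it.

By (10), $C(t)f(y)$ is smooth in $y$ for each $t$. Replacing $f$ by its orthogonal projection on the span of the rows of all the $C(t)$, we may assume that $f$ is smooth.

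We differentiate (10) in $y$ at $y=\gamma(s)$, in the normal directions. At this point $v=(s-t)\gamma'(t)$, and its differential is (3). Let the rows of $\beta(t)$ be the normal parts of the vectors $2b(t)\gamma'(t)$. Restricting $c$ and $B$ to normal vectors, we find

$$\big((s-t)\beta(t)-c(t)\big)H(t,s)=C(t)\Big(\tilde f(s)+\int_0^tB(\tau)H(\tau,s)\,d\tau\Big).$$

It remains to eliminate the unknown matrix $\tilde f$. Every subinterval of $\mathcal I$ contains a smaller one on which $C^{(N)}=\sum_{j<N}a_jC^{(j)}$, for some $N\ge1$ and smooth scalar functions $a_j$. Indeed, take the largest $N$ such that $C,\dots,C^{(N-1)}$ are independent somewhere in the subinterval, or $N=1$ if $C$ vanishes there. Applying $\partial_t^N-\sum a_j\partial_t^j$ removes both $\tilde f$ and the integral:

$$\big((s-t)\beta(t)-c(t)\big)\,\partial_t^NH=\sum_{j<N}\big(L_j(t)+sM_j(t)\big)\,\partial_t^jH . \tag{11}$$

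The matrices $L_j,M_j$ are smooth. An equation of this form holds for **all** $s\in\mathcal I$ and for $t$ in each of a family of open intervals, whose union $\Omega$ is dense in $\mathcal I$.

### 3.3. The Jacobi curve is algebraic

We now take $\psi=\Sigma$. The matrices $b$ span all symmetric matrices, so $\beta$ has rank $m$. After multiplication by a smooth left inverse of $\beta$, the leading coefficient of (11) becomes $(s-t)I-D(t)$, with $D$ smooth on $\mathcal I$.

For a symmetric $m\times m$ matrix $Y$, put

$$H_{s,Y}(t)=(s-t)\,J_0(t)^{-T}\big(Y-\Phi(t)\big)^{-1}.$$

By (3) and (5), $H_{s,\Phi(s)}(t)=H(t,s)J_0(s)$, so this function solves (11).

Substitute $H_{s,Y}$ in (11) and multiply by $\det(Y-\Phi(t))^{N+1}$. For each fixed $t$, we obtain polynomial equations in $(s,Y)$. Let $\mathcal X$ be the set of their common zeros, over all our intervals and all $t$ in them. It is a real algebraic set containing the graph of $\Phi$.

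**Isolation in the fibres.** The set

$$\mathcal E_s=(\mathcal I\setminus\Omega)\cup\{s\}\cup\{t:\det((s-t)I-D(t))=0\}$$

is closed in $\mathcal I$. For each rational $t$, the determinant vanishes for finitely many $s$. So $\mathcal E_s$ is nowhere dense for all but countably many $s\in\mathcal I$. Fix such an $s$.

Since $\Phi'$ is positive definite, the $j$-th ordered eigenvalue of $Y-\Phi(t)$ is strictly decreasing in $t$. For $Y$ near $\Phi(s)$, it has a unique zero $\tau_j(Y)$. This zero is continuous in $Y$, and $\tau_j(\Phi(s))=s$.

If $(s,Y)\in\mathcal X$, then $\tau_j(Y)\in\mathcal E_s$. Otherwise, (11) would be a linear differential equation with smooth coefficients and invertible leading coefficient near $\tau_j(Y)$. Its solutions stay bounded as $t\to\tau_j(Y)$, whereas $H_{s,Y}$ does not.

Consider a path in the fibre $\mathcal X_s$ that starts at $\Phi(s)$ and stays close to it. Along this path, each $\tau_j$ is continuous with values in a nowhere dense set, so it remains equal to $s$. All eigenvalues of $Y-\Phi(s)$ then vanish, and the path is constant. Real algebraic sets are locally path connected, so $\Phi(s)$ is isolated in $\mathcal X_s$.

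**Conclusion.** By the Tarski–Seidenberg theorem, the points of $\mathcal X$ that are isolated in their fibre form a semi-algebraic set. Its fibres are finite, so it has dimension at most one. Each of its projections $(s,Y)\mapsto(s,Y_{ij})$ therefore lies in a plane algebraic curve. By continuity, this curve contains $(s,\Phi_{ij}(s))$ for all $s\in\mathcal I$, and $\Phi$ is Nash.

By (5), the Gram matrix of the normal Jacobi fields is

$$\mathsf G=(J_0\ \,J_1)^T(J_0\ \,J_1)=(I\ \,\Phi)^T\,(\Phi')^{-1}(I\ \,\Phi),$$

so it is Nash too. The tangential Jacobi fields are affine multiples of $\gamma'$. This proves:

**Theorem 2 (Algebraic Jacobi fields)** *If the mean and the covariance are fitted at $x$, then along every geodesic through $x$, the scalar product of any two Jacobi fields is a Nash function of arc length near $x$.*

### 3.4. Example on a curved manifold: a cone

For $n\geq3$, give $(0,\infty)\times S^{n-1}$ the metric $dr^2+4r^2du^2$. The planes tangent to the spheres have curvature $-3/(4r^2)$, so Theorem 1 excludes a consistent loss. However, the angle at the apex is twice the angle between $u$ and $u'$. For nearby points, this gives

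$$\mathrm{dist}\big((r,u),(r',u')\big)^2=r^2+r'^2-2rr'\big(2\langle u,u'\rangle^2-1\big).$$

On a sufficiently small ball, the functions $y\mapsto\mathrm{dist}(x,y)^2$ thus span a finite-dimensional space as $x$ varies. So do the components of $\overrightarrow{xy}=-\frac12\nabla_x\mathrm{dist}^2$, their pairwise products and the constants. Let $1,\Psi_1,\dots,\Psi_k$ be a basis of the latter space.

The loss $|\theta-\Psi(y)|^2$ has minimizer $\hat\theta=\mathbf E_P[\Psi]$, which determines $T(P)$. This fit is regular as soon as the basis remains independent on the support of $P_0$. By giving most of the mass to one further point, we can also prescribe the mean of $P_0$. Hence the mean and the covariance are fitted at every point of this incomplete, curved manifold.

## 4. COMPACT AND HOMOGENEOUS MANIFOLDS

Suppose that $\mathcal M$ is complete and that the mean and the covariance are fitted at every point. By Theorem 2:

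**(N)** *Along every geodesic, the scalar products of Jacobi fields are Nash on $\mathbb R$.*

This property passes to Riemannian coverings and to the factors of a product.

### 4.1. Recurrence

Consider a continuous flow $u\mapsto u_t$ on a compact metric space, preserving a finite measure of full support. Then *a continuous function $f$ that is Nash along every orbit is invariant*. Indeed, $f(u_t)$ is bounded and eventually monotone, so it has a limit $\ell$. If $u_{t_i}\to u$ with $t_i\to\infty$, then $f(u_t)=\lim f(u_{t+t_i})=\ell$ for every $t$. Such points $u$ are dense by Poincaré's recurrence theorem.

This applies to the geodesic flow on the unit tangent bundle $U\mathcal M$ when $\mathcal M$ is compact. It also applies on $G\backslash U\mathcal M$ when $G$ is a closed, transitive, unimodular group of isometries. Indeed, a measure invariant under a proper action of a unimodular group has a unique quotient by Haar measure [2, §2]. By uniqueness, this quotient is preserved by any commuting flow that preserves the original measure.

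Assume that we are in one of these two cases. With $\omega=\begin{pmatrix}0&-I\\I&0\end{pmatrix}$, formula (4) gives

$$\mathrm{Tr}\big[(J(s,t)^TJ(s,t))^r\big]=\mathrm{Tr}\big[(\omega^T\mathsf G(s)\,\omega\,\mathsf G(t))^r\big],\qquad r\ge1. \tag{12}$$

For fixed $s-t$, this is a continuous isometry-invariant function of $\gamma'(t)$, and it is Nash in $t$. It is therefore constant in $t$. So along each geodesic, the singular values of $J(s,t)$ depend only on $s-t$.

**There are no conjugate points.** If one segment of $\gamma$ had conjugate endpoints, so would all its translates. By the Morse index theorem, $\gamma(0)$ would have infinitely many conjugate points. But $\det(J_1^TJ_1)$ is a non-zero Nash function, so it has finitely many zeros.

**Jacobi fields grow polynomially.** Write $h(s-t)$ for (12) with $r=1$. Every translate of $h$ is a linear combination of the $4m^2$ entries of $\mathsf G$. So $h$ solves a linear differential equation with constant coefficients, of order at most $4m^2$, and it extends to an entire function. Being also algebraic, $h$ is a polynomial, of degree less than $4m^2$.

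By compactness, the values of $h$ at $4m^2$ fixed points are bounded independently of $\gamma$. Interpolation gives a constant $\kappa$, valid for all geodesics, such that

$$\|J(s,t)\|\le\kappa\,(1+|s-t|)^{2m^2}. \tag{13}$$

### 4.2. The compact case

Integrating $|\det J(s,0)|$ in polar coordinates, we see from (13) that balls in the universal cover have polynomial volume growth. The fundamental group then has polynomial growth [13].

We now use a theorem of Lebedeva [11], which extends the solution of the Hopf conjecture by Burago and Ivanov [3]: *a compact Riemannian manifold without boundary and without conjugate points, whose fundamental group has polynomial growth, is finitely covered by a flat torus.* Hence $\mathcal M$ is flat.

### 4.3. The homogeneous case

We pass to the universal cover and remove its Euclidean de Rham factor. What remains is homogeneous, satisfies (N), and has no non-zero parallel vector field. We still call it $\mathcal M$, and we suppose for a contradiction that it is not a point. Let $G$ be the identity component of its isometry group, and $K$ the compact stabilizer of a point $o$.

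**The group is unimodular.** The homomorphism $\chi=\log|\det\mathrm{Ad}|$ vanishes on $K$, so it defines a function $go\mapsto\chi(g)$ on $\mathcal M$. Its gradient is $G$-invariant and has constant length $\lambda$. The gradient flow $\varphi_t$ therefore commutes with $G$ and moves along geodesics.

Write $\varphi_t(o)=g_to$. Then $g_t$ normalizes $K$, and $\chi(g_t)=\lambda^2t$. The map $g_t^{-1}\varphi_t$ sends $go$ to $g_t^{-1}gg_to$, so its differential at $o$ is $\mathrm{Ad}(g_t^{-1})$ acting on $\mathfrak g/\mathfrak k$. Automorphisms of $K$ preserve its Haar measure, so the Jacobian of $\varphi_t$ at $o$ is $e^{-\lambda^2t}$. Its square is a Gram determinant of Jacobi fields, and (N) forces $\lambda=0$. Section 4.1 now applies.

**Some Killing fields are bounded.** We view $\mathfrak g$ as the space of Killing fields, with norm $\|X\|=\max_{\bar B(o,1)}|X|$. Along a geodesic from $o$, the tangential part of $X$ is constant, and its normal part is

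$$X^\perp(s)=J(s,0)J(1,0)^{-1}X^\perp(1)+J(s,1)J(0,1)^{-1}X^\perp(0).$$

The two inverses are uniformly bounded, by compactness and the absence of conjugate points. By (13), $\|\mathrm{Ad}(g^{-1})\|$ is at most a polynomial in $\mathrm{dist}(o,go)$. Applying this to all integer powers of $g$ shows that every eigenvalue of $\mathrm{Ad}(g)$ has modulus one.

Let $\mathfrak m$ be a minimal non-zero invariant subspace of $\mathfrak g$. The algebra spanned by $\mathrm{Ad}(G)|_{\mathfrak m}$ is simple, so its trace form is non-degenerate. All traces of elements of $\mathrm{Ad}(G)|_{\mathfrak m}$ are bounded by $\dim\mathfrak m$. Pairing with a basis of the algebra chosen in this group shows that the group is bounded. It thus preserves a Euclidean norm on $\mathfrak m$, with unit sphere $\mathbb S$.

**These fields are parallel.** Consider the geodesic flow on $U\mathcal M\times\mathbb S$, acting trivially on the second factor. It preserves the product measure and commutes with the diagonal action of $G$, whose quotient is compact. The function that assigns to $(u,X)$ the value of $|X|^2$ at the foot of $u$ is $G$-invariant and Nash along orbits. By recurrence, each $X\in\mathfrak m$ has constant length.

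The integral curves of such a Killing field are geodesics, and Bochner's formula gives $\mathrm{Ric}(X,X)=|\nabla X|^2$. This quantity is constant along each integral curve. If it were positive, Myers' second variation argument would produce conjugate points. So $\nabla X=0$, which is the desired contradiction.

Conversely, on a flat ball, a least squares fit of the monomials of degrees one and two gives the mean and the covariance. We have proved:

**Theorem 3 (Rigidity with auxiliary parameters)** *Let $\mathcal M$ be compact or homogeneous. The mean and the covariance are fitted at every point if and only if $\mathcal M$ is flat. In particular, on a non-flat homogeneous manifold they are not fitted near any law in a small ball, whatever the number of parameters.*

### 4.4. What can be fitted on a symmetric space

Let $\mathcal M$ be locally symmetric. Locally, it is a product $\mathbb R^{n_0}\times\mathcal M_1\times\dots\times\mathcal M_r$ with non-flat irreducible factors $\mathcal M_i$ [8]. Let $\Sigma_E$ be the Euclidean block of the covariance, and $\sigma_i^2$ the trace of its block on $\mathcal M_i$.

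Let $\Psi(y_0)$ list the monomials of degrees one and two in the Euclidean component of $y$. The loss

$$|\eta-\Psi(y_0)|^2+\sum_{i=1}^r\Big(\log\lambda_i+\frac{\mathrm{dist}(x_i,y_i)^2}{\lambda_i}\Big)$$

is minimized on average when $\eta=\mathbf E[\Psi]$, $x_i=\bar x_i$ and $\lambda_i=\sigma_i^2$. For the grid law of Section 2.1, the Hessian at this point is positive definite. The components of the gradient are independent elements of $\mathcal Q$, so this fit is regular.

Conversely, suppose that the mean and a smooth scalar function $\psi$ are fitted near $P_0$. In a parallel frame, the Jacobi operator of $\gamma$ is constant, and we may take it diagonal with entries $\kappa_j$. Then $H(t,s)$ is diagonal. When $\kappa_j\neq0$, its $j$-th entry is $h_j(s-t)$, where

$$h_j(\tau)=\frac{\sqrt{\kappa_j}\,\tau}{\sin(\sqrt{\kappa_j}\,\tau)}.$$

For either sign of $\kappa_j$, this function has infinitely many simple poles in $\mathbb C$.

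Fix $t\in\Omega$ and continue the $j$-th entry of (11) to complex $s$. Only $h_j^{(N)}$ has poles of order $N+1$. The affine function $(s-t)\beta_j(t)-c_j(t)$ must vanish at all of them, so $\beta_j(t)=0$. By density, $\beta_j(0)=0$. As $\gamma$ is arbitrary, the matrix $b=\partial\psi/\partial\Sigma$ at $T(P_0)$ satisfies $R_e\,be=0$ for every $e$.

On an irreducible factor, $\langle R_ez,z\rangle$ is a non-zero multiple of $|[e,z]|^2$. So $R_ez=0$ implies $R(e,z)=0$, and the same holds on the product. Hence $\langle R(u,w)e,be\rangle=0$ for all $u,w,e$, which means that $b$ commutes with every $R(u,w)$.

These operators span the holonomy algebra. It is a direct sum whose $i$-th summand acts irreducibly on $T\mathcal M_i$ and trivially on the other factors. Thus $b$ is block diagonal, and scalar on each curved factor.

**Theorem 4 (The part of the covariance that can be fitted)** *On a locally symmetric space, $(\bar x,\Sigma_E,\sigma_1^2,\dots,\sigma_r^2)$ is fitted at every point. If the mean and a smooth real function $\psi(\bar x,\Sigma)$ are fitted together near $P_0$, then the differential of $\psi$ in $\Sigma$ at $T(P_0)$ is a linear combination of the entries of $\Sigma_E$ and of $\sigma_1^2,\dots,\sigma_r^2$.*

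## 5. DISCUSSION

On spheres, hyperbolic spaces and 3D rotations, the only linear functions of the covariance that a regular fit can return with the mean are the multiples of the variance. The space of 3D rigid transformations, with its usual left-invariant metric, is isometric to $SO(3)\times\mathbb R^3$. Among its 21 covariance coefficients, exactly 7 independent linear combinations can be fitted with the mean: the six of the translation block, and the total rotation variance.

Maximum likelihood is the case $S=-\log p_\theta(y)$. By Theorem 3, on a non-flat homogeneous manifold, no regular likelihood fit reproduces the mean and the covariance of all weighted data sets near a given one in a small ball. Replacing the Normal law of [16] by a mixture, or by any other smooth finite-dimensional family, cannot restore this Euclidean property.

These results concern exact recovery by a single minimization. They do not affect the usual computation in two stages, and they give no lower bound on the error of an approximate loss. We also do not know whether completeness alone is enough in Theorem 3. The cone of Section 3.4 shows that no local argument can settle this.
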